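# Detecting a drift change that moves across coordinates: the exact information rate and a universal weak-signal law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $d\le\infty$ independent Brownian coordinates, arranged on a cycle or on the line. At an unknown moment a given coordinate acquires a drift of known size $r$, and this drift then moves among the coordinates as an unobserved random walk. To first order, the optimal detection delay is determined by the Kullback–Leibler rate $I$ of this hidden Markov model. When the walk is a Poisson process, we find $I$ explicitly for every $d$, and the stationary law of the posterior process for every finite $d$. For every walk with span one and finite variance $\sigma^2$ we prove that $I\sim r^4\sigma^{-2}\Phi(dr^2/\sigma^2)$ as $r\to0$, uniformly in $d$. The function $\Phi$ is explicit, does not depend on the walk, and satisfies $\Phi(\infty)=1/12$. Two examples with correlated components and an illustration from mortality modeling are included.

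## 1. Introduction

In a disorder problem one watches a random process and tries to announce a change in its law soon after it occurs, while keeping false alarms rare. The Bayesian formulation goes back to Shiryaev [22] and the minimax formulation to Lorden [16]. For a Brownian motion that acquires a drift $r$, the optimal delay in both is governed by the information rate $r^2/2$.

Krawiec and Palmowski [13] studied the Bayesian problem for a multivariate jump-diffusion with a general prior, in order to monitor the mortality of several populations jointly. Their post-change drift is a fixed vector, and their likelihood ratio depends on a single linear combination of the coordinates. The problem therefore reduces to one dimension. This reduction is lost if the change passes from one population or age group to another at unknown times.

We consider the basic model of this kind:
$$dX^k_t=r\,\mathbf 1\{t\ge\theta,\ \xi_{t-\theta}=k\}\,dt+dW^k_t .$$
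Here $\theta$ is the change point and $\xi$ is an unobserved random walk on the set of coordinates. Moving anomalies of this type are studied by Rovatsos, Zou and Veeravalli [21].

General asymptotic theory expresses the optimal delay through the Kullback–Leibler rate $I$ of the post-change law; see Lai [14], Baron and Tartakovsky [4], and Fuh and Tartakovsky [10]. It does not evaluate $I$, which is an average under the stationary law of a nonlinear filter. In white noise, Wonham [23] found that law for two hidden states. In discrete time even two states are treated numerically [9]. For detection of a random walk from a fixed sample, Arias-Castro et al. [3] obtained orders of magnitude and Agaskar and Lu [1] obtained bounds on the error exponent. Kim and Lamacraft [12] formulated the tracking problem as a planted directed polymer, solved it on a tree, and left an analytic treatment of the line open. Higher lattice dimensions are studied in [17].

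Our *first goal* is to compute the rate exactly when $\xi$ is a Poisson process of intensity $\kappa$. For every finite number of coordinates on a cycle we find the stationary law of the filter (Theorem 1) and the rate (Theorem 2). On the line, with $\psi=\Gamma'/\Gamma$,
$$I=\kappa\Big(\log\frac{\kappa}{r^2}-\psi\Big(\frac{\kappa}{r^2}\Big)\Big)-\frac{r^2}{2}.\tag{1}$$

Our *second goal* is to show that this case determines the weak-signal answer for every walk with span one and finite variance $\sigma^2$, uniformly in the number of coordinates (Theorem 3). On the line, the familiar factor $2/r^2$ in the minimax delay is replaced by $12\sigma^2/r^4$ as $r\to0$.

The *method* starts from the fact that, for Poisson motion, the unnormalized filter is the partition function of the O'Connell–Yor polymer [20]. Much is known about this polymer under the *pre-change* measure, including its free energy [18] and its invariant measure on a cycle [6]. Detection requires the *post-change* measure. We reach it by multiplying the known invariant measure by two harmonic functions, one for the dynamics and one for its time reversal. For general walks we combine the scaling limit of Alberts, Khanin and Quastel [2] with an information inequality that lets us exchange the limits $r\to0$ and $t\to\infty$.

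Nakashima [19] proved a weak-disorder limit of this kind for the free energy of the lattice polymer, which is a pre-change quantity. Formula (1) should also be obtainable by differentiating the moment exponents of Janjigian [11] at order one. Replica computations of such exponents on a cylinder appear in [5]. To our knowledge, Theorem 1 and the finite-dimensional formula of Theorem 2 are new for $d\ge3$, and Theorem 3 is new.

The noise is Gaussian throughout. The size $r$, the law of $\xi$ and the starting coordinate are known. The detection rules are shown to be asymptotically optimal; we do not solve the optimal stopping problem exactly.

Section 2 states the model and the main results. Section 3 turns them into optimal delays. Sections 4 and 5 contain the examples and the mortality illustration. All proofs are in Section 6.

## 2. Model description and main results

Let $2\le d\le\infty$. Put $S=\mathbb Z/d\mathbb Z$ if $d<\infty$ and $S=\mathbb Z$ if $d=\infty$. Let $\xi$ be a continuous-time random walk on $\mathbb Z$, started at $0$ and read modulo $d$, which makes jumps of size $j\neq0$ at rate $q_j$. We always assume that
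$$\sigma^2:=\sum_j j^2q_j\in(0,\infty),\qquad \gcd\{j:q_j>0\}=1.\tag{2}$$
*Poisson motion* is the case in which $q_1=\kappa$ and all other rates vanish.

Fix $r>0$. The observed process is
$$X^k_t=W^k_t+r\int_0^{(t-\theta)^+}\mathbf 1\{\xi_u=k\}\,du,\qquad k\in S,$$
where the standard Brownian motions $W^k$, the walk $\xi$ and the moment $\theta$ are independent. Let $(\mathcal F_t)$ be the filtration of $X$, and let $\mathbb P_s$ be the law given $\theta=s\in[0,\infty]$. All stopping times refer to $(\mathcal F_t)$.

**Problem 1.** For a prior $G$ of $\theta$ and a cost $c>0$, find
$$V(c)=\inf_\tau\big\{\mathbb P(\tau<\theta)+c\,\mathbb E(\tau-\theta)^+\big\}.$$

**Problem 2.** For $\gamma>0$, find
$$D(\gamma)=\inf_{\tau:\ \mathbb E_\infty\tau\ge\gamma}\ \sup_{s\ge 0}\ \operatorname{ess\,sup}\ \mathbb E_s\big[(\tau-s)^+\mid\mathcal F_s\big].$$

We use standard facts of filtering theory [15, Chaps. 7–9]. Define
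$$Z_t(k)=\mathbf E\Big[\exp\Big(r\int_0^t dX_u^{\xi_u}-\frac{r^2t}{2}\Big);\ \xi_t=k\Big],\qquad L_t=\sum_kZ_t(k),\qquad \pi_t(k)=\frac{Z_t(k)}{L_t},$$
where $\mathbf E$ averages over an independent copy of the walk. Then $L_t$ is the density of $\mathbb P_0$ with respect to $\mathbb P_\infty$ on $\mathcal F_t$. The *posterior process* satisfies $\pi_t(k)=\mathbb P_0(\xi_t=k\mid\mathcal F_t)$, and
$$dZ_t(k)=\sum_jq_j\big(Z_t(k-j)-Z_t(k)\big)dt+rZ_t(k)\,dX^k_t.\tag{3}$$

Put $K(t)=\mathbb E_0\log L_t$. For a law $p$ on $S$, let $J(p)$ be the mutual information between $\xi_0$ and the whole path of $X$ when $\theta=0$ and $\xi_0\sim p$. It lies between $0$ and the entropy $H(p)$.

**Lemma 1.** *The information rate $I=I_d=\lim_{t\to\infty}K(t)/t$ exists. For every bounded stopping time $\tau$,*
$$\mathbb E_0\log L_\tau=I\,\mathbb E_0\tau+\mathbb E_0J(\pi_\tau).\tag{4}$$
*Moreover, with $C$ depending only on $(q_j)$,*
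$$0\le\mathbb E_0\log L_\tau-I\,\mathbb E_0\tau\le\log(1+\mathbb E_0\tau)+C.\tag{5}$$

**Theorem 1.** *Consider Poisson motion with $d<\infty$, and put $a=\kappa/r^2$.*

*(i) Under $\mathbb P_0$, the posterior $\pi_t$ converges in law to its stationary distribution $\nu_d$. The density of $\nu_d$ on the simplex is proportional to*
$$\Big(\sum_{k\in S}\frac1{\pi(k)}\Big)\prod_{k\in S}\frac1{\pi(k)}\exp\Big(-a\,\frac{\pi(k-1)}{\pi(k)}\Big).\tag{6}$$

*(ii) Let $(\xi,\pi)$ have the limit law of $(\xi_t,\pi_t)$, and fix $N$. As $d\to\infty$, the variables*
$$a\,\pi(\xi+k-1)/\pi(\xi+k),\qquad -N<k\le N,$$
*converge jointly in total variation to independent gamma variables of scale one. Their shape is $a$ for $k\le0$ and $a+1$ for $k\ge1$.*

For $d=2$, formula (6) is Wonham's density.

Let $Y_n$ denote a product of $n$ independent gamma variables, each with shape $a$ and mean one. Then
$$\mathbb EY_n^z=\Big(\frac{\Gamma(a+z)}{\Gamma(a)\,a^z}\Big)^n,\qquad \mathbb E\sqrt{Y_n}=\varepsilon_a^n,\quad\text{where }\varepsilon_a=\frac{\Gamma(a+1/2)}{\Gamma(a)\sqrt a}<1.$$

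**Theorem 2.** *Consider Poisson motion and put $a=\kappa/r^2$. Then $I_\infty$ is given by (1), and for $d<\infty$,*
$$I_d=I_\infty+\frac{\kappa}{\mathbb E(Y_d-1)^+}\sum_{n=0}^\infty\frac{\mathbb E\big[Y_d^{-a-n};\,Y_d>1\big]}{(a+n)(a+n+1)}.\tag{7}$$
*In particular, $0<I_d-I_\infty\le r^2\varepsilon_a^d/(1-\varepsilon_a^d)$.*

For general walks, define
$$\Phi(\ell)=\frac1{12}+\frac{e^{-\ell/8}}{\sqrt{8\pi\ell}\ \operatorname{erf}\sqrt{\ell/8}}\quad(0<\ell<\infty),\qquad\Phi(\infty)=\frac1{12}.$$

**Theorem 3.** *Fix a walk satisfying (2). As $r\to0$, uniformly in $2\le d\le\infty$,*
$$I_d=(1+o(1))\,\frac{r^4}{\sigma^2}\,\Phi\Big(\frac{dr^2}{\sigma^2}\Big).$$

Since $\Phi(\ell)\sim1/(2\ell)$ as $\ell\to0$, a weak signal has two regimes. If $d\ll\sigma^2/r^2$, then $I_d\sim r^2/(2d)$, which is the rate obtained by watching only the sum of the coordinates. If $d\gg\sigma^2/r^2$, then $I_d\sim r^4/(12\sigma^2)$, and further coordinates cost nothing to first order.

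## 3. The generalized Shiryaev–Roberts statistic

Let $L_{s,t}$ be the density of $\mathbb P_s$ with respect to $\mathbb P_\infty$ on $\mathcal F_t$. It equals $1$ for $t\le s$. Write $\bar G=1-G$. As in [13], Bayes' formula gives
$$\mathbb P(\theta\le t\mid\mathcal F_t)=\frac{R_t}{R_t+\bar G(t)},\qquad R_t=\int_{[0,t]}L_{s,t}\,G(ds).$$
The statistic is computed recursively as $R_t=\sum_kR_t(k)$. The vector $R_t(\cdot)$ starts from $R_{0-}=0$ and solves (3) with the extra source term $\mathbf 1\{k=0\}\,dG(t)$.

**Theorem 4.** *Fix $r>0$, $2\le d\le\infty$ and a walk satisfying (2). Then $I>0$, and the following hold.*

*(i) Suppose that $-t^{-1}\log\bar G(t)\to\lambda\in[0,\infty)$ and $\mathbb E\log(1+\theta)<\infty$. Then*
$$V(c)\sim\frac{c\log(1/c)}{I+\lambda}\qquad(c\to0),$$
*and the rule $\tau_c=\inf\{t:R_t\ge\bar G(t)/c\}$ attains this asymptotic risk.*

*(ii) As $\gamma\to\infty$,*
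$$D(\gamma)=\frac{\log\gamma}{I}+O(\log\log\gamma),$$
*and the rule $\inf\{t:\int_0^tL_{s,t}\,ds\ge\gamma\}$ attains this expansion.*

Statements of this form are familiar [4, 10, 14]. We include a direct proof that also covers $d=\infty$. Theorems 2 and 3 supply the constant.

## 4. Examples

Both examples use Poisson motion. Lemma 1 and the asymptotics in Theorem 4 hold for them with the same proofs. Those proofs need only that the whitened post-change drift is a function of $\xi$ with bounded norm, that $K$ does not depend on the starting coordinate, and that $I>0$.

### 4.1. A common factor

Let $d<\infty$. Suppose the noises have unit variances and common correlation $\rho\in(-1/(d-1),1)$. After $\theta$, let coordinate $k$ have drift $b+r\mathbf 1\{\xi_{t-\theta}=k\}$.

The sum of the coordinates then has the constant drift $db+r$ and is independent of the deviations from the average. Up to scale, these deviations are those of Section 2 with $\tilde r=r/\sqrt{1-\rho}$. Hence the information rate is
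$$I_d(\tilde r)-\frac{\tilde r^2}{2d}+\frac{(db+r)^2}{2d\,(1+(d-1)\rho)},$$
where $I_d(\tilde r)$ is (7) evaluated at $\tilde r$.

### 4.2. A change spreading through the ages

Suppose the observation $U^k$ at age $k\ge0$ has noise $W^0+\dots+W^k$, so neighboring ages are strongly correlated. At time $\theta$, age $0$ acquires the drift $-r$. Ages $1,2,\dots$ acquire it in turn, after independent exponential waiting times of rate $\kappa$, and keep it.

The differences $U^{k+1}-U^k$ follow the model of Section 2 with $d=\infty$, in which negative coordinates play no role. The process $U^0$ is independent of them and contributes $r^2/2$. By (1), the information rate is
$$\kappa\big(\log a-\psi(a)\big),\qquad a=\kappa/r^2.$$

## 5. Application to the force of mortality

In [13] the coordinates are detrended logarithms of forces of mortality, and the anticipated change is one standard deviation per year. In our units this is $r=1$.

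Suppose that a disturbance of this size moves through many age groups with independent noises, and stays in each for an exponential time with mean $1/\kappa$. Formula (1) and Theorem 4(ii) give the following values.

| Mean stay in a group | $I_\infty$ | Asymptotic delay relative to a known path |
|---|---|---|
| 10 years | 0.312 | 1.6 |
| 5 years | 0.236 | 2.1 |
| 1 year | 0.077 | 6.5 |

These values illustrate the model and are not fitted to life tables. A disturbance that follows a known path, such as a given birth cohort, still has rate $1/2$. The loss comes entirely from not knowing when the disturbance moves.

## 6. Proofs

The constant $C$ may change from line to line, and $\mathrm{KL}$ denotes relative entropy.

### Proof of Lemma 1

Let $\mathbb P^p$ be the law with $\theta=0$ and $\xi_0\sim p$. Let $K_p(t)=\mathrm{KL}(\mathbb P^p\|\mathbb P_\infty)$ on $\mathcal F_t$. Let $J_t(p)$ be the mutual information between $\xi_0$ and $X_{[0,t]}$, so that $J_t(p)\uparrow J(p)$.

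By translation invariance, every starting point gives the same divergence $K(t)\le r^2t/2$. Therefore
$$K(t)=K_p(t)+J_t(p).\tag{8}$$

Let $\tau\le t_0\le T$. Under $\mathbb P_0$ and given $\mathcal F_\tau$, the process $X_{\tau+\cdot}-X_\tau$ has law $\mathbb P^{\pi_\tau}$. The chain rule and (8) give
$$\mathbb E_0\log L_\tau=\mathbb E_0\big[K(T)-K(T-\tau)\big]+\mathbb E_0J_{T-\tau}(\pi_\tau).$$
For deterministic $\tau$ this shows that $K$ is subadditive, so $I$ exists.

Now average over $T\in[t_0,T_1]$ and let $T_1\to\infty$. The averages of $K(T)-K(T-\tau)$ lie in $[0,r^2t_0/2]$ and tend to $I\tau$. The last term converges by monotonicity. This proves (4).

Finally, $\mathbb E_0J(\pi_\tau)\le\mathbb E_0H(\pi_\tau)$, which is at most the entropy of $\xi_\tau$ before reduction modulo $d$. An integer variable with absolute first moment $x$ has entropy at most $\log(1+x)+C$. Since $\mathbb E_0|\xi_\tau|\le\mathbb E_0\tau\sum_j|j|q_j$, we obtain (5). $\square$

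### Proof of Theorem 1

Replacing $X_t$ by $rX_{t/r^2}$, we may take $r=1$ and $\kappa=a$. This divides $I$ by $r^2$.

*Part (i).* Put $u_k=\log Z(k)$ and $g_k=ae^{u_{k-1}-u_k}$. By (3), the generator of $u$ under $\mathbb P_\infty$ is
$$\mathcal A=\tfrac12\Delta+\sum_k\big(g_k-a-\tfrac12\big)\partial_k .$$
Define
$$f_+=\sum_ke^{u_k},\qquad f_-=\sum_ke^{-u_k},\qquad\mu=\exp\Big(-\sum_kg_k\Big).$$
Since $g_ke^{u_k}=ae^{u_{k-1}}$, we have $\mathcal Af_+=0$.

After the change, $dX^k=\pi(k)\,dt+dB^k$, where $B$ is the innovation Brownian motion. Also $\pi(k)=\partial_k\log f_+$. So the post-change generator is
$$\mathcal A_0f=f_+^{-1}\mathcal A(f_+f).$$

Let $*$ denote the adjoint with respect to Lebesgue measure. From $\partial_k\log\mu=g_k-g_{k+1}$ and cyclic summation,
$$\frac{\mathcal A^*\mu}{\mu}=\frac12\sum_k\big[(g_k-g_{k+1})^2-g_k-g_{k+1}\big]+\sum_kg_k-\sum_k\big(g_k-a-\tfrac12\big)(g_k-g_{k+1})=0 .$$
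Consequently, for smooth $f$,
$$\mathcal A^*(f\mu)=\mu\Big[\tfrac12\Delta f-\sum_k\big(g_{k+1}-a-\tfrac12\big)\partial_kf\Big].$$
The bracket vanishes for $f=f_-$, because $g_{k+1}e^{-u_k}=ae^{-u_{k+1}}$. Hence
$$\mathcal A_0^*(f_+f_-\mu)=f_+\,\mathcal A^*(f_-\mu)=0.\tag{9}$$

Both $f_+f_-\mu$ and the coefficients of $\mathcal A_0$ are unchanged when a constant is added to all $u_k$. Thus (9) also holds on the quotient of $\mathbb R^d$ by constants, which is the state space of $\pi$. On it we use the coordinates
$$v_k=u_{k-1}-u_k\quad(1\le k\le d),\qquad v_1+\dots+v_d=0.$$
The function $f_+f_-\mu$ is integrable there, since $\max_kv_k\ge d^{-1}\max_k|v_k|$.

The quotient diffusion is elliptic and has smooth coefficients. It does not explode, because the filter is a global solution with all $Z_t(k)>0$. Its martingale problem is therefore well posed. For such a process, a probability measure that annihilates $\mathcal A_0f$ for all $f\in C_c^\infty$ is invariant (Echeverría's theorem [8, Thm. 4.9.17]). So the normalization of $f_+f_-\mu$ is invariant.

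The transition laws are mutually equivalent. By Doob's theorem [7, Thm. 4.2.1], they converge to the invariant law from every interior point. Under $\mathbb P_0$, the vector $\pi_t$ is interior for $t>0$. Finally, $dv$ is proportional to $d\pi/\prod_k\pi(k)$, and $f_+f_-=\sum_k1/\pi(k)$. This gives (6).

*Part (ii).* Given $\pi$, the position $\xi$ has law $\pi$. By cyclic symmetry, the posterior seen from $\xi$ therefore has law $d\cdot\pi(0)\,\nu_d(d\pi)$. Since $\pi(0)f_+f_-=\sum_je^{u_0-u_j}$, its density in the variables $v$ is
$$\frac1{A_d(0)}\sum_{j=0}^{d-1}e^{v_1+\dots+v_j}\prod_{k=1}^de^{-ae^{v_k}},\tag{10}$$
where
$$A_n(w)=\sum_{j=0}^{n-1}\int_{v_1+\dots+v_n=-w}e^{v_1+\dots+v_j}\prod_{k=1}^ne^{-ae^{v_k}}\,dv_1\cdots dv_{n-1}.$$

For $\operatorname{Re}s>0$, put
$$\varphi(s)=\int_{\mathbb R}e^{sv-ae^v}dv=\Gamma(s)a^{-s}.$$
Then $\varphi(s+1)=(s/a)\varphi(s)$ and $\varphi(a+z)^n=\varphi(a)^n\,\mathbb EY_n^z$. The function $\varphi$ decays exponentially along vertical lines, which justifies the inversions and contour shifts below.

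Each term of $A_n$ is a convolution. Laplace inversion along a line with $\operatorname{Re}s>a$ and summation of the geometric series give
$$A_n(w)=\frac a{2\pi i}\int e^{sw}\,\frac{\varphi(s+1)^n-\varphi(s)^n}{s-a}\,ds=a\,\varphi(a)^ne^{aw}\,\mathbb E\big[Y_n-1;\ Y_n>e^{-w}\big].\tag{11}$$
The last expectation tends to $1$ as $n\to\infty$, because $\mathbb EY_n=1$ and $\mathbb E\sqrt{Y_n}\to0$.

Fix the $2N$ variables $v_1,\dots,v_N,v_{d-N+1},\dots,v_d$, and let $w$ be their sum. Keeping only the terms $N\le j<d-N$ of (10), we see that their joint density is at least
$$e^{v_1+\dots+v_N}\Big(\prod e^{-ae^{v_k}}\Big)\frac{A_{d-2N}(w)}{A_d(0)}\ \longrightarrow\ e^{v_1+\dots+v_N}\prod\frac{e^{av_k-ae^{v_k}}}{\varphi(a)} .$$
Both products run over the fixed variables. Since $\varphi(a+1)=\varphi(a)$, the limit is a probability density, and under it the variables $ae^{v_k}$ are the asserted independent gamma variables. Densities with lower bounds that converge pointwise to a probability density converge to it in $L^1$. $\square$

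### Proof of Theorem 2

Again take $r=1$, and first let $d<\infty$. Write $|\pi|^2=\sum_k\pi(k)^2$.

Since $dL/L=\sum_k\pi(k)\,dX^k$, we have $K_p(t)=\frac12\int_0^t\mathbb E^p|\pi_s|^2ds$. Integrate over $p\sim\nu_d$, and use (8) together with $J\le\log d$. This gives $I_d=\frac12\int|\pi|^2d\nu_d$.

The filter satisfies
$$d\pi(k)=a\big(\pi(k-1)-\pi(k)\big)dt+\pi(k)\Big(dB^k-\sum_j\pi(j)\,dB^j\Big).$$
By Itô's formula, the bounded process $\sum_k\pi(k)\log\pi(k)$ has drift
$$\tfrac12\big(1-|\pi|^2\big)-a\sum_k\pi(k-1)v_k.$$
This drift is $\nu_d$-integrable, and the martingale part has bounded integrands. So the drift has mean zero under $\nu_d$. By cyclic symmetry,
$$I_d=\tfrac12-a\langle v_1\rangle,\tag{12}$$
where $\langle v_1\rangle$ is the mean of $v_1$ under (10).

Put
$$M(z)=\mathbb EY_d^z,\qquad\chi(z)=\frac{\varphi'(a+z)}{\varphi(a+z)}=\psi(a+z)-\log a.$$
With all contour integrals taken along $\operatorname{Re}z=2$, also put
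$$\Delta_d=\mathbb E(Y_d-1)^+=\frac1{2\pi i}\int\frac{M(z)}{z(z-1)}\,dz.\tag{13}$$
By (11), $A_d(0)=a\varphi(a)^d\Delta_d$. Inserting $v_1$ into (10) differentiates the transform of the first factor. Hence
$$a\langle v_1\rangle\Delta_d=\frac1{2\pi i}\int M(z)\Big[\chi(z)+\chi(z+1)\sum_{j=1}^{d-1}\Big(1+\frac za\Big)^j\Big]dz .$$

We have $M(z+1)=(1+z/a)^dM(z)$ and $\chi(z+1)=\chi(z)+1/(a+z)$. The integrand therefore equals
$$\frac{aM(z+1)\chi(z+1)-M(z)\big(a\chi(z)+1\big)}{z}.$$
Shifting the variable in the first term crosses no pole, and gives
$$a\langle v_1\rangle\Delta_d=\frac1{2\pi i}\int M(z)\,\frac{a\chi(z)-z+1}{z(z-1)}\,dz.\tag{14}$$

Next use the series
$$\psi(a+z)-\psi(a)=\sum_{n\ge0}\frac z{(a+n)(a+n+z)},\qquad\sum_{n\ge0}\frac a{(a+n)(a+n+1)}=1.$$
They show that $a\chi(z)-z=a\chi(0)-z(z-1)F(z)$, where
$$F(z)=\sum_{n\ge0}\frac a{(a+n)(a+n+1)(a+n+z)}.$$
Together with (12)–(14), this yields
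$$I_d=a\big(\log a-\psi(a)\big)-\frac12+\frac1{\Delta_d}\cdot\frac1{2\pi i}\int M(z)F(z)\,dz.\tag{15}$$

For $b>0$, Mellin inversion gives
$$\frac1{2\pi i}\int\frac{M(z)}{z+b}\,dz=\mathbb E[Y_d^{-b};Y_d>1].$$
Thus the last term of (15) is the last term of (7). It is positive and at most $\varepsilon_a^d/(1-\varepsilon_a^d)$, because
$$\mathbb P(Y_d>1)\le\varepsilon_a^d,\qquad\Delta_d=1-\mathbb E\min(Y_d,1)\ge1-\varepsilon_a^d.$$

It remains to show that $I_d\to I_\infty$. Identify the cycle with the coordinates $0,\dots,d-1$ of the line. The two likelihood ratios at time $t$ then differ only through paths with at least $d$ jumps. Their distance in $L^2(\mathbb P_\infty)$ is at most $2e^{t/2}$ times the probability of such a path.

Since $K(t)=\mathbb E_\infty[L_t\log L_t]$, the value of $K(t)$ on the cycle converges to its value on the line. By (5), the convergence $K(t)/t\to I_d$ is uniform in $d$. Hence $I_d\to I_\infty$, and (15) gives (1) and (7). $\square$

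### Proof of Theorem 3

It suffices to consider sequences $r\to0$, $d=d(r)$, along which $dr^2/\sigma^2\to\ell\in[0,\infty]$.

Let $p_t$ be the law of $\xi_t$ on $S$, and put $v(t)=\sum_kp_t(k)^2$ and $m=\sum_jjq_j$. By (2), the exponent $\Psi(\omega)=\sum_jq_j(e^{ij\omega}-1)$ satisfies
$$\Psi(\omega)=im\omega-\tfrac12\sigma^2\omega^2+o(\omega^2),\qquad\operatorname{Re}\Psi(\omega)\le-\omega^2/C\quad(|\omega|\le\pi).\tag{16}$$
Fourier inversion gives
$$p_t(k)=\frac1d\sum_\omega e^{t\Psi(\omega)-i\omega k},\qquad v(t)=\frac1d\sum_\omega e^{2t\operatorname{Re}\Psi(\omega)}\le\frac1d+\frac C{\sqrt t}.\tag{17}$$
The sums run over $\omega\in(2\pi/d)\mathbb Z\cap(-\pi,\pi]$. For $d=\infty$ they become integrals.

Iterating (3) gives the Wiener chaos expansion under $\mathbb P_\infty$:
$$L_t=1+\sum_{n\ge1}r^n\sum_{k_1,\dots,k_n}\int_{0<t_1<\dots<t_n<t}\ \prod_{i=1}^np_{t_i-t_{i-1}}(k_i-k_{i-1})\,dX^{k_i}_{t_i},\tag{18}$$
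where $t_0=k_0=0$. The expansion of $Z_t(k)$ has the extra factor $p_{t-t_n}(k-k_n)$. Therefore
$$\mathbb E_\infty L_t^2=1+\sum_{n\ge1}r^{2n}\int_0^tv^{*n}(s)\,ds,\qquad\sum_k\mathbb E_\infty Z_t(k)^2=\sum_{n\ge0}r^{2n}v^{*(n+1)}(t).\tag{19}$$

*Step 1: the case $\ell=0$.* The process $d^{-1/2}\sum_kX^k$ has constant post-change drift $r/\sqrt d$ and is independent of the orthogonal part of $X$. Let $L^\perp$ be the likelihood ratio of that part. By Jensen's inequality,
$$0\le K(t)-\frac{r^2t}{2d}=\mathbb E_0\log L^\perp_t\le\log\mathbb E_\infty(L_t^\perp)^2=\log\mathbb E_\infty L_t^2-\frac{r^2t}d .$$

Fix $\epsilon>0$ and put $\beta=(1+\epsilon)r^2/d$. By (17), for small $r$,
$$x:=r^2\int_0^\infty e^{-\beta s}v(s)\,ds\le\frac1{1+\epsilon}+C\sqrt{dr^2}<1.$$
Then (19) gives $\mathbb E_\infty L_t^2\le e^{\beta t}/(1-x)$. So $r^2/(2d)\le I\le(\frac12+\epsilon)r^2/d$. This proves the claim for $\ell=0$, since $\Phi(y)\sim1/(2y)$ as $y\to0$.

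From now on $\ell>0$ and $h=\sigma^2/r^4$. We must show that $hI\to\Phi(\ell)$.

*Step 2: for fixed $T$, $K(Th)$ tends to a limit $\mathcal K_\ell(T)$ that does not depend on the walk.* This is the argument of [2].

If $\ell<\infty$, put $\delta=\ell/d$ and $\mathbb T=\mathbb R/\ell\mathbb Z$. If $\ell=\infty$, put $\delta=r^2/\sigma^2$ and $\mathbb T=\mathbb R$. In both cases $\sigma^2h\delta^2\to1$ and $r^2h\delta\to1$.

Take a white noise $\eta$ on $[0,\infty)\times\mathbb T$. At time $u$, assign to coordinate $k$ the cell $\delta([k,k+1)-mhu)$. If $d<\ell=\infty$, use the representative of $k$ with $k-mhu\in[-d/2,d/2)$. Define $X^k_{hu}$ as $\sqrt{h/\delta}$ times the $\eta$-mass of the cells of $k$ up to time $u$. These are independent standard Brownian motions.

In terms of $\eta$, the $n$th kernel in (18) is
$$(r^2h\delta)^{n/2}\prod_{i=1}^n\delta^{-1}p_{h(u_i-u_{i-1})}(k_i-k_{i-1}).$$
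Here $k_i$ labels the cell containing the point $x_i$ at time $u_i$, and the kernel is zero if there is no such cell.

Substitute $\omega=\delta y$ in (17). By (16) and dominated convergence, the kernel converges pointwise to $\prod_i\mathsf n_{u_i-u_{i-1}}(x_i-x_{i-1})$, where $\mathsf n$ is the Brownian transition density on $\mathbb T$. In the same way,
$$\delta^{-1}v(hu)\to\int_{\mathbb T}\mathsf n_u(x)^2dx,\qquad\delta^{-1}v(hu)\le C_Tu^{-1/2}\quad(0<u\le T).$$

It follows that the squared $L^2$ norms of the kernels converge to those of their limits, and are bounded by the summable sequence $C_T^n/\Gamma(1+n/2)$. Pointwise convergence and convergence of norms imply convergence in $L^2$. Hence $L_{Th}$ converges in $L^2$ to a variable whose law depends only on $\ell$ and $T$. By uniform integrability, $K(Th)=\mathbb E_\infty[L_{Th}\log L_{Th}]$ converges as claimed.

*Step 3: a bound uniform in $r$.* We show that, with $C$ independent of $T$ and of small $r$,
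$$0\le K(Th)-ThI\le\tfrac12\log(1+T)+C.\tag{20}$$
Put $t=Th$. Mutual information is concave in the input law, and $\mathbb E_0\pi_t=p_t$. So (4) gives $0\le K(t)-tI\le J(p_t)$.

Start the walk from $\xi_0\sim p_t$. Given $\xi_h$, the increments of $X$ after time $h$ are independent of $(\xi_0,X_{[0,h]})$. Thus $J(p_t)$ is at most the mutual information between $\xi_0$ and the pair $(X_{[0,h]},\xi_h)$.

That information is at most the mean divergence of the conditional law of the pair from any fixed law. We choose the fixed law $\mathbb P_\infty\otimes p_{t+h}$. Given $\xi_0=0$, the pair has density $Z_h(k)$ with respect to the product of $\mathbb P_\infty$ and counting measure. Translation invariance and Jensen's inequality now give
$$J(p_t)\le\mathbb E_0\log Z_h(\xi_h)+H(p_{t+h})\le\log\sum_k\mathbb E_\infty Z_h(k)^2+H(p_{t+h}).$$

Since $\ell>0$, we have $d\ge\sqrt h/C$. So (17) gives $v(s)\le C/\sqrt s$ for $s\le h$. By (19) and $r^2\sqrt h=\sigma$,
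$$\sum_k\mathbb E_\infty Z_h(k)^2\le\sum_{n\ge0}\frac{r^{2n}C^{n+1}h^{(n-1)/2}}{\Gamma((n+1)/2)}\le\frac{C'}{\sqrt h}.$$
An integer variable of variance $x$ has entropy at most $\frac12\log(2\pi e(x+\frac1{12}))$, and reduction modulo $d$ cannot increase entropy. Hence $H(p_{t+h})\le\frac12\log((1+T)h)+C$. The terms in $\log h$ cancel, which proves (20).

Divide (20) by $T$, let $r\to0$, and then let $T\to\infty$. We find that $hI$ converges to $\lim_{T\to\infty}\mathcal K_\ell(T)/T$, a number depending only on $\ell$.

*Step 4: the value of the limit.* We may compute it for Poisson motion with $\kappa=\sigma^2$. Then $a\to\infty$, $d/a\to\ell$ and $hI=aI/r^2$. The expansion of $\psi$ gives
$$a\Big[a\big(\log a-\psi(a)\big)-\tfrac12\Big]\to\frac1{12}.$$
This settles the case $d=\infty$.

For finite $d$, move the contours in (13) and (15) to the line $z=\frac12+iy$. Only (13) crosses a pole, with residue $M(1)=1$. So the remaining part of $hI$ is
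$$\frac{\dfrac1{2\pi}\displaystyle\int_{\mathbb R}M(z)\,aF(z)\,dy}{1-\dfrac1{2\pi}\displaystyle\int_{\mathbb R}\frac{M(z)}{y^2+1/4}\,dy}.\tag{21}$$

On this line $|aF(z)|\le1$ and $aF(z)\to\int_0^\infty(1+x)^{-3}dx=\frac12$. For $a\ge1$, the product formula for $|\Gamma|$ gives
$$|M(z)|\le\prod_{n\ge0}\Big(1+\frac{y^2}{(a+\frac12+n)^2}\Big)^{-d/2}\le\Big(1+\frac{y^2}{9a^2}\Big)^{-ad/2}\le\Big(1+\frac{d\,y^2}{18a}\Big)^{-1}.$$
If $\ell=\infty$, this bound shows that (21) tends to $0$.

If $\ell<\infty$, Stirling's formula gives $M(z)\to e^{\ell z(z-1)/2}=e^{-\ell(y^2+1/4)/2}$. By dominated convergence, the numerator of (21) tends to $e^{-\ell/8}/\sqrt{8\pi\ell}$. The limit of the denominator, as a function of $\ell$, vanishes at $0$ and has derivative $e^{-\ell/8}/\sqrt{8\pi\ell}$. It therefore equals $\operatorname{erf}\sqrt{\ell/8}$. Thus $hI\to\Phi(\ell)$. $\square$

### Proof of Theorem 4

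Adding independent noise and rescaling lowers $r$, so $I$ is nondecreasing in $r$. Theorem 3 then shows that $I>0$ for every $r>0$.

Conditioning on $\mathcal F_s$ shows that (5) also holds under $\mathbb P_s$, with $L_{s,\tau}$ and $(\tau-s)^+$ in place of $L_\tau$ and $\tau$. It remains valid conditionally on any event of $\mathcal F_s$.

*Upper bounds.* First, on every $\mathcal F_t$,
$$\mathrm{KL}(\mathbb P_s\|\mathbb P_u)\le\sum_jq_j+2r^2\qquad\text{if }|s-u|\le1.\tag{22}$$
To see this, put $t_1=\max(s,u)+1$ and reveal the list of jump sizes up to time $t_1$. The two laws of this list differ only in the mean of its Poisson length, and their divergence is at most $\sum_jq_j$. Given the list, both laws of $X_{[0,t_1]}$ are mixtures of Gaussian shifts whose drifts are at squared $L^2$ distance at most $4r^2$. By convexity this contributes at most $2r^2$. After $t_1$ the conditional laws agree.

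Let $Q_t$ be the density process of a mixture of the laws $\mathbb P_u$ with $|u-s|\le1$. For $b,\lambda'\ge0$, put
$$\tau'=\inf\{t\ge s+1:\ \log Q_t+\lambda'(t-s)\ge b\}.$$
The process $Q$ is continuous, so for $n\ge s+1$,
$$\log Q_{\tau'\wedge n}+\lambda'(\tau'\wedge n-s)\le b+\lambda'+\log^+Q_{s+1}.$$
Also $\mathbb E_sQ_{s+1}\le e^{r^2}$. By (22), convexity and (5),
$$\mathbb E_s\log Q_{\tau'\wedge n}\ge I\,\mathbb E_s(\tau'\wedge n-s)-C.$$
Letting $n\to\infty$, we obtain
$$(I+\lambda')\,\mathbb E_s(\tau'-s)\le b+\lambda'+C.\tag{23}$$

For (ii), the process $\int_0^tL_{u,t}\,du-t$ is a $\mathbb P_\infty$-martingale, so the stated rule has mean time to false alarm at least $\gamma$. Take the uniform mixture on $[s,s+1]$, with $\lambda'=0$ and $b=\log\gamma$. The rule stops no later than $\tau'$, and $\tau'$ is independent of $\mathcal F_s$. By (23), its worst-case delay is at most $(\log\gamma+C)/I$.

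For (i), put $\Lambda=-\log\bar G$. Choose $\lambda'\in[0,\lambda)$, or $\lambda'=0$ if $\lambda=0$, and choose $C_1\ge0$ with $\Lambda(t)\ge\lambda't-C_1$ for all $t$. Let $G_j=\mathbb P(j\le\theta<j+1)$.

Given $\theta=s$, put $j=\lfloor s\rfloor$ and mix according to the prior conditioned on $[j,j+1)$. Then $R_t\ge G_jQ_t$ for $t\ge s+1$. With $b=\log(1/c)+\log(1/G_j)+C_1$, it follows that $\tau_c\le\tau'$. Moreover,
$$\sum_jG_j\log(1/G_j)\le\sum_jG_j\log\big((j+1)(j+2)\big)<\infty.$$
So (23) gives $\mathbb E(\tau_c-\theta)^+\le(\log(1/c)+C)/(I+\lambda')$. Bayes' formula gives $\mathbb P(\tau_c<\theta)\le c$. Letting $\lambda'\to\lambda$ proves the upper bound.

*Lower bounds.* We use a change of measure, as in [14], in the following form. If $\mathbb Ee^{-\zeta}\le1$ and $\mathbb E[e^{-\zeta};E]\le\alpha$ for an event $E$, then
$$\mathbb E\zeta\ge\mathbb P(E)\log(1/\alpha)-1.\tag{24}$$
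This follows from $\zeta\ge y+1-e^{y-\zeta}$ with $y=\mathbf 1_E\log(1/\alpha)$.

For (i), the upper bound lets us restrict attention to rules with
$$\mathbb P(\tau<\theta)=\mathbb E_\infty\bar G(\tau)\le\alpha:=Cc\log(1/c).$$
Fix $s$ and suppose that $x=\mathbb E_s(\tau-s)^+$ is finite. Apply (24) under $\mathbb P_s$ with
$$\zeta=\log L_{s,\tau\wedge n}+\Lambda(\tau\wedge n),\qquad E=\{\tau\le n\}.$$
Use (5) and the bound $\Lambda(t)\le(\lambda+\epsilon)t+C_\epsilon$, and let $n\to\infty$. This gives
$$(I+\lambda+\epsilon)x+\log(1+x)\ge\log(1/\alpha)-(\lambda+\epsilon)s-C_\epsilon .$$
Hence $\liminf_{c\to0}x/\log(1/c)\ge1/(I+\lambda)$ for every $s$. Fatou's lemma with respect to $G$ completes (i).

For (ii), consider a rule with $\mathbb E_\infty\tau\ge\gamma$ and worst-case delay $x\le(\log\gamma+C)/I$. Put $w=\log^2\gamma$. There is an $s\in\{0,w,2w,\dots\}$ with $\mathbb P_\infty(\tau>s)>0$ and
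$$\mathbb P_\infty(\tau\le s+w\mid\tau>s)\le2w/\gamma,$$
since otherwise $\mathbb E_\infty\tau\le\gamma/2$.

Apply (24) under $\mathbb P_s(\cdot\mid\tau>s)$, with $\zeta=\log L_{s,\tau\wedge(s+w)}$ and $E=\{\tau\le s+w\}$. By (5) and Markov's inequality,
$$Ix+\log(1+x)+C\ge(1-x/w)\log\frac\gamma{2w}.$$
Thus $Ix\ge\log\gamma-O(\log\log\gamma)$. $\square$
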